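# On the Convergence of Jacobian-Free Backpropagation for Optimal Control Without Contractivity: A Sharp Gain Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobian-Free Backpropagation (JFB) trains feedback controllers that are defined by fixed-point equations. Gelphman et al. (2026) proved that it drives a weighted average of squared gradients to zero. They assume a $\gamma$-contractive operator, a conditioning bound, and bounds on the variation of the gradient integrands over samples and over time. We first show that weaker hypotheses give the rate $O(1/N)$ with a constant learning rate, and almost sure convergence of the gradient along the whole sequence. We also show that their assumptions limit the Hessian at a stationary point to rank $m/\gamma$, where $m$ is the control dimension. Our main result removes all four assumptions near a regular optimal feedback. One matrix inequality replaces them, and it is sharp up to the case of equality. For convex problems, when automatic differentiation is applied to one Hamiltonian ascent step of size $\eta$, the inequality reads $\eta R\succ\frac12I$, where $R$ is the Hessian of the control cost. Arbitrarily expansive steps therefore converge, while contractive steps can diverge.

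## 1. Introduction

We study the training of feedback controllers for
$$
\min_u\int_0^TL(t,z,u)\,dt+G(z(T)),\qquad \dot z=f(t,z,u),\quad z(0)=x, \tag{1}
$$
with $z\in\mathbb R^n$, $u\in\mathbb R^m$ and a random initial state $x\sim\rho$. An optimal feedback maximizes the generalized Hamiltonian
$$
\mathcal H(t,z,p,u)=-p\cdot f(t,z,u)-L(t,z,u)
$$
over $u$, with $p$ equal to the gradient of the value function. For problems in which this maximizer has no formula, Gelphman et al. (2025) model the value function by a network $\phi_\theta$. They define the control as a fixed point of an operator such as
$$
T_\theta(u;t,z)=u+\eta\,\nabla_u\mathcal H\big(t,z,\nabla\phi_\theta(t,z),u\big). \tag{2}
$$
JFB differentiates only one application of $T_\theta$, so its gradient estimate is biased.

Theorem 4.11 of Gelphman et al. (2026), cited below as [G26], shows that stochastic gradient descent (SGD) with this estimate still approaches stationarity in a weighted average sense. That paper leaves open the cases of non-contractive operators and of local maximizers of $\mathcal H$. A further question concerns the adjoint. The direction analyzed in [G26] uses the exact adjoint, and computing that adjoint requires the linear solves that JFB is meant to avoid. Automatic differentiation through one application of $T_\theta$ produces a different adjoint. We treat both.

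### 1.1. Our Contribution

- **A stronger global theorem.** Under hypotheses implied by those of [G26], we obtain the rate $O(1/N)$ after $N$ steps with a constant learning rate. The gradient tends to zero almost surely and in mean square (Theorem 7). The bound in the proof of their Theorem 4.11 decays no faster than $N^{-1/2}$.
- **Convergence without contractivity, conditioning, variance or time-average assumptions.** Near a regular optimal feedback, one inequality on $\partial_uT_\theta$ suffices (Theorem 8). The conclusion bounds the optimality gap as well as the gradient. It allows any number of parameters, any batch size and local maximizers of $\mathcal H$. This answers both open questions of [G26] in the local regime.
- **A sharp threshold.** Every invertible matrix $I-\partial_uT_\theta$ that strictly violates the inequality makes JFB diverge on some linear-quadratic problem (Theorem 10). For convex problems and the adjoint produced by automatic differentiation, the admissible eigenvalues of $\eta R$ form the interval $(\frac12,\infty)$. This is the classical gain margin of the linear-quadratic regulator.

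## 2. Related Works

JFB is due to Wu Fung et al. (2022), and Bolte et al. (2023) bound the error of one-step differentiation. In optimal control, Gelphman et al. (2025) prove descent for a single trajectory, and [G26] treats minibatches. Li et al. (2026) extend this approach to nonsmooth safety layers. They prove that the minimal subgradient norm has lower limit zero along the mean flow, again using contractivity, conditioning, variance and time-average conditions. Outside control, Dandapanthula and Ramdas (2025) prove linear convergence of JFB for single-index equilibrium models.

With the exact adjoint and the operator (2), JFB is a continuous-time form of value-gradient learning (Fairbank and Alonso, 2011). Fairbank and Alonso (2012) make such methods diverge by choosing features along which the update is not monotone. Theorem 10 uses the same device. Eberhard et al. (2024) study small Jacobian errors in the adjoint equation for open-loop controls.

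Several of our tools are classical. Inequality (8) is a time-domain form of the return difference inequality of Kalman (1964). A condition of the form (9b) appears in Lehtomaki et al. (1981), where it ensures stability of a perturbed control loop. Positivity of an error operator underlies the analysis of recursive identification by Ljung (1977). The remainder condition in Assumption 3 and the use of distance as a potential follow Hanke et al. (1995). The descent step in Theorem 7 is standard for SGD under strong growth and relative bias (Vaswani et al., 2019; Ajalloeian and Stich, 2020). What is new, to our knowledge, is that the gain margin of the optimal feedback decides the convergence of JFB.

## 3. Background

### 3.1. Implicit Deep Learning

Let $T_\theta(u;t,z)$ be any operator that is $C^1$ in all its arguments, with $\theta$ finite-dimensional. Let $u_\theta(t,z)$ be a $C^1$ branch of its fixed points. As in [G26], fixed points are computed exactly, and any solver may be used. Differentiating $u_\theta=T_\theta(u_\theta;t,z)$ gives
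$$
M:=\partial_\theta T_\theta=\mathcal J\,\partial_\theta u_\theta,\qquad \partial_zT_\theta=\mathcal J\,\partial_zu_\theta,\qquad \mathcal J:=I-\partial_uT_\theta. \tag{3}
$$
The matrix $\mathcal J$ is invertible in all our results.

### 3.2. Training Problem Formulation

Let $J_x(\theta)$ be the cost (1) of the feedback $u_\theta$, and let $F=\mathbb E_xJ_x$. For a matrix function $\Lambda(t)$, consider the following equation along the controlled trajectory:
$$
-\dot p=\nabla_zL+f_z^\top p+\Lambda^\top h,\qquad h=\nabla_uL+f_u^\top p,\qquad p(T)=\nabla G(z(T)). \tag{4}
$$
We call its solution the **exact adjoint** if $\Lambda=\partial_zu_\theta$, and the **one-step adjoint** if $\Lambda=\partial_zT_\theta$. Writing $h^{\rm ex}$ for $h$ in the exact case, the standard gradient formula is
$$
\nabla J_x=\int_0^T(\partial_\theta u_\theta)^\top h^{\rm ex}dt=\int_0^Tv\,dt,\qquad v=M^\top a,\quad a=\mathcal J^{-\top}h^{\rm ex}. \tag{5}
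$$
For either adjoint, the JFB direction and the training iteration are
$$
d_x(\theta)=\int_0^TM^\top h\,dt,\qquad \theta_{j+1}=\theta_j-\alpha_jd_{\xi_j}(\theta_j). \tag{6}
$$
A subscript $\xi_j$ denotes the average over a fresh i.i.d. minibatch of any size. The point $\theta_0$ and the learning rates $\alpha_j>0$ are deterministic, and $S_N=\sum_{j<N}\alpha_j$.

The analysis in [G26] uses the same $h$ in (5) and (6), so it concerns the exact adjoint. Detaching the fixed point, applying $T_\theta$ once and backpropagating through the trajectory, as in Algorithm 1 of Li et al. (2026), gives the one-step adjoint.

## 4. Convergence Analysis

### 4.1. Notation and Essential Assumptions

We write $|\cdot|$ for the Euclidean and spectral norms and $\|\cdot\|$ for the norm of $L^2(0,T)$. We set $\|y\|_R^2=\int_0^Ty\cdot Ry\,dt$. The symbol $\mathbb E_{t,x}$ averages over uniform $t\in[0,T]$ and $x\sim\rho$. Gradients of value functions are taken in $z$.

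The first assumption is used only for the global result.

**Assumption 1 (Coherent integrands).**

1. $T_\theta$ is $\gamma$-contractive in $u$. The objective satisfies $F\ge F_{\inf}$, and $\nabla F=T\,\mathbb E_{t,x}v$ is $L_J$-Lipschitz.
2. There are $\bar M,\kappa>0$ such that $|M|\le\bar M$ and, for all $\theta$,
$$
\bar M^2\,\mathbb E_{t,x}|a|^2\le\kappa^2\,|\mathbb E_{t,x}v|^2. \tag{7}
$$

The main result uses the next three assumptions instead.

**Assumption 2 (Regular reference feedback).** The functions $f,L,G$ are $C^3$, and $X=\operatorname{supp}\rho$ is compact. On a relatively open set $\mathcal O\subset[0,T]\times\mathbb R^n$ there are a $C^3$ function $V$ with $V(T,\cdot)=G$ and a $C^1$ feedback $\bar u$ such that
$$
Q(t,z,u):=\partial_tV(t,z)-\mathcal H(t,z,\nabla V(t,z),u)
$$
satisfies $Q=0$, $\nabla_uQ=0$ and $R:=\nabla_u^2Q\succ0$ at $u=\bar u(t,z)$. For $x\in X$, the trajectory $\bar z_x$ of $\bar u$ exists on $[0,T]$ and stays in $\mathcal O$.

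Thus $V$ solves the Hamilton–Jacobi equation for a branch of nondegenerate local maximizers of $\mathcal H$. Define
$$
\mathcal E_x(\theta)=J_x(\theta)-V(0,x),\qquad \mathcal E=\mathbb E_x\mathcal E_x .
$$
When $V$ is the value function, $\mathcal E$ is the optimality gap relative to all controls. Fix $r_0>0$ so small that the compact tube
$$
\mathcal N=\{(t,z):|z-\bar z_x(t)|\le r_0\text{ for some }x\in X\}
$$
lies in $\mathcal O$.

Put $K=\partial_z\bar u$. Differentiating the identities in Assumption 2 shows that, at $u=\bar u$,
$$
\nabla_zQ=0,\qquad Q_{uz}=-RK,\qquad Q_{zz}=K^\top RK .
$$
The cost of any trajectory in $\mathcal O$ equals $V(0,x)+\int_0^TQ\,dt$. Let $A=f_z$ and $B=f_u$ along $\bar z_x$. The second variation of the open-loop cost in a direction $w$ is therefore $\|w-K\zeta\|_R^2$, where $\dot\zeta=A\zeta+Bw$ and $\zeta(0)=0$. We fix $\sigma\in(0,1]$ such that
$$
\|w-K\zeta\|_R\ge\sigma\|w\|_R\qquad\text{for all }w\in L^2(0,T),\ x\in X. \tag{8}
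$$
Such a $\sigma$ always exists. Indeed, $y=w-K\zeta$ satisfies $\dot\zeta=(A+BK)\zeta+By$, so Grönwall's inequality bounds $\|w\|$ by a multiple of $\|y\|$.

We call the problem **convex** if $f$ is affine in $(z,u)$, $L=L_1(t,z)+L_2(t,u)$, and $L_1(t,\cdot)$, $L_2(t,\cdot)$ and $G$ are convex. In that case $R=\nabla_u^2L_2$, and the second variation is $\|w\|_R^2$ plus nonnegative terms. We may then take $\sigma=1$.

**Assumption 3 (Neighborhood of size $r$).** Let $\mathcal B$ be the closed ball with center $\theta^\circ$ and radius $\delta$. There are $\Gamma>0$ and $\chi\ge0$ such that, on $\mathcal N$ and for all $\theta,\theta'\in\mathcal B$,
$$
|u_\theta-\bar u|+|\partial_zu_\theta-\partial_z\bar u|\le r,\qquad |\partial_\theta u_\theta|\le\Gamma,
$$
$$
|u_{\theta'}-u_\theta-\partial_\theta u_\theta\,(\theta'-\theta)|\le r|u_{\theta'}-u_\theta|+\chi|\theta'-\theta|^2 .
$$

Constants $\Gamma$ and $\chi$ exist for every $C^2$ model. The term $r|u_{\theta'}-u_\theta|$ will allow $\chi=0$ when $\phi_\theta$ is affine in $\theta$, even though $u_\theta$ is not.

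**Assumption 4 (Margin $\nu\in(0,1)$).** On $\mathcal B\times\mathcal N$, the matrix $\hat{\mathcal J}=R^{1/2}\mathcal JR^{-1/2}$ satisfies $|\hat{\mathcal J}|\le1/\nu$ and
$$
\tfrac12(\hat{\mathcal J}+\hat{\mathcal J}^\top)\succeq\nu I\qquad\text{if the exact adjoint is used,} \tag{9a}
$$
$$
|\hat{\mathcal J}^{-1}-I|\le(1-\nu)\sigma\qquad\text{if the one-step adjoint is used.} \tag{9b}
$$

Assumptions 2–4 do not restrict the rank or conditioning of $M$, or the variation of the integrands relative to their mean.

### 4.2. Alignment Lemmas

Assumptions 4.1–4.6 of [G26] contain part 1 of Assumption 1, with the lower bound on the objective read globally, as their proof requires. They also bound $h^{\rm ex}$ and provide constants with $\lambda_-I\preceq(MM^\top)^{-1}\preceq\lambda_+I$ and $0<\delta_{var}<\lambda_--\gamma\lambda_+$. For all $\theta$ and $t$, they imply
$$
\begin{aligned}
\mathbb E_x|v-\mathbb E_xv|^2&\le\delta_{var}\,|\mathbb E_xMv|^2,\\
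|\mathbb E_xv-\mathbb E_{t,x}v|^2&\le(\lambda_--\gamma\lambda_+-\delta_{var})\,|\mathbb E_xMv|^2.
\end{aligned} \tag{10}
$$

**Lemma 5.**

1. *The assumptions of [G26] imply Assumption 1 with $\kappa=\gamma^{-1/2}$.*
2. *Under Assumption 1, at a stationary point of $F$ we have $h^{\rm ex}=0$ for almost every $(t,x)$. Suppose also that, at this point, $\theta\mapsto a$ is differentiable and $\theta\mapsto M$ is continuous as maps into $L^2(dt\otimes\rho)$. Then $\operatorname{rank}\nabla^2F\le\kappa^2m$ there.*

The existing assumptions therefore already force the first-order optimality condition to hold exactly at stationary points. They also leave room for few effective parameters. With four controls and $\gamma>0.8$, the Hessian has rank at most four, whatever the size of the network.

To avoid this restriction, we align the JFB direction with the parameter error instead of the gradient.

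**Lemma 6.** *Let Assumption 2 hold and fix $\nu$. There are $r,c,b>0$, depending only on the data in Assumption 2 and on $r_0,\sigma,\nu$, with the following property. If Assumptions 3 and 4 hold with these $r$ and $\nu$, then for all $\theta,\theta'\in\mathcal B$ and $x\in X$,*
$$
(\theta-\theta')\cdot d_x(\theta)\ge c\,\mathcal E_x(\theta)-b\,\mathcal E_x(\theta')-b\chi^2|\theta-\theta'|^4, \tag{11}
$$
$$
|d_x(\theta)|^2+|\nabla J_x(\theta)|^2\le b\Gamma^2\mathcal E_x(\theta). \tag{12}
$$

The vector $\theta-\theta'$ is the same for all samples and times. Inequality (11) can thus be averaged with no variance assumption.

### 4.3. Convergence of SGD with the JFB Direction

For the exact adjoint, set $\Sigma=1$. For the one-step adjoint, let $\Sigma$ be a bound, uniform in $\theta$ and $x$, on the $L^2$ operator norm of
$$
y\mapsto y+\partial_zT_\theta\,\zeta,\qquad \dot\zeta=(f_z+f_u\partial_zT_\theta)\zeta+f_uy,\quad\zeta(0)=0 .
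$$

**Theorem 7 (Global convergence).** *Let Assumption 1 hold with $\beta:=\gamma\kappa\Sigma<1$. Suppose that $\sum_j\alpha_j=\infty$ and that $\alpha_j\le(1-\beta)/(L_J(1+\kappa)^2)$ for $j\ge j_0$. Then, from every $\theta_0$,*
$$
\sum_{j\ge j_0}\alpha_j\,\mathbb E|\nabla F(\theta_j)|^2\le\frac{2\,(\mathbb EF(\theta_{j_0})-F_{\inf})}{1-\beta}<\infty,
$$
*and $\nabla F(\theta_j)\to0$ almost surely and in mean square.*

In the setting of [G26] we have $\beta=\sqrt\gamma$ and $\alpha_j\to0$. Theorem 7 therefore implies their Theorems 4.11 and 4.12 and their Corollary 4.13. A constant learning rate gives an average squared gradient of order $1/N$.

We now state the main result.

**Theorem 8 (Convergence under the margin condition).** *Let Assumptions 2–4 hold, with $r,c,b$ as in Lemma 6. Suppose that*
$$
\Delta:=|\theta_0-\theta^\circ|\le\delta/4,\qquad \alpha_j\le\frac{c}{b\Gamma^2},\qquad \sum_j\alpha_j=\infty .
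$$
*Put $\varepsilon=\max_{x\in X}\mathcal E_x(\theta^\circ)+\chi^2\delta^4$ and $Z=\{\theta\in\mathcal B:\mathcal E(\theta)=0\}$.*

1. *If $4b\varepsilon S_N\le\delta^2$, then $\theta_0,\dots,\theta_N\in\mathcal B$ and*
$$
\frac{1}{b\Gamma^2S_N}\sum_{j<N}\alpha_j\,\mathbb E|\nabla F(\theta_j)|^2\le\frac1{S_N}\sum_{j<N}\alpha_j\,\mathbb E\,\mathcal E(\theta_j)\le\frac{\Delta^2}{cS_N}+\frac{2b}{c}\,\varepsilon .
$$
2. *If $\varepsilon=0$, this holds for every $N$, and $\theta_j$ converges almost surely to a point of $Z$.*
3. *Suppose that $\theta^\circ\in Z$. Suppose also that, for some $\mu>0$ with $b\chi^2\delta^2\le c\mu$, we have $\mathcal E(\theta)\ge\mu\operatorname{dist}(\theta,Z)^2$ whenever $|\theta-\theta^\circ|\le\delta/2$. Then there is an event $\Omega_0$ on which $\theta_j$ stays in $\mathcal B$ and converges to a point of $Z$, and*
$$
\mathbb P(\Omega_0)\ge1-\frac{22\,b\Gamma^2}{c^2\mu}\,\frac\Delta\delta,\qquad
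\mathbb E\big[\mathcal E(\theta_N)\mathbf 1_{\Omega_0}\big]\le\frac{2b\Gamma^2}{c^2}\,\Delta^2\exp\!\Big(-\frac{c\mu S_N}2\Big).
$$

Part 1 allows approximation error. With a constant learning rate, part 2 gives an optimality gap of order $1/N$, with constants that involve neither the number of parameters nor a smallest singular value. Part 3 gives linear convergence for nonlinear networks under quadratic growth, which allows nonisolated minimizers. Its condition $b\chi^2\delta^2\le c\mu$ can always be met by shrinking $\delta$.

**Corollary 9 (Implicit Hamiltonians).** *Let Assumption 2 hold. Let $T_\theta$ be given by (2), with $\nabla\phi_\theta$ of class $C^1$ in $(\theta,t,z)$, and let $u_\theta$ be its fixed point near $\bar u$. For the exact adjoint, let $\eta>0$ be arbitrary. For the one-step adjoint, suppose that on $\mathcal N$ all eigenvalues of $\eta R$ lie in*
$$
\Big(\frac1{1+\sigma},\ \frac1{1-\sigma}\Big),
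$$
*which is $(\frac12,\infty)$ for convex problems. Then there are $r',C>0$, independent of the network, such that Assumptions 3 and 4 hold as required by Theorem 8 whenever*
$$
|\nabla\phi_\theta-\nabla V|+|\nabla^2\phi_\theta-\nabla^2V|\le r'\quad\text{on }\mathcal B\times\mathcal N
$$
*and $\partial_\theta\nabla\phi_\theta$ is Lipschitz in $\theta$ there. One may take $\Gamma=C\sup|\partial_\theta\nabla\phi_\theta|$ and $\chi=C\operatorname{Lip}_\theta(\partial_\theta\nabla\phi_\theta)$. In particular, $\chi=0$ if $\phi_\theta$ is affine in $\theta$.*

For example, a convex problem with $L_2=\exp(|u|^2)$ has $R\succeq2I$, so every $\eta>1/4$ is admissible.

## 5. Sharpness and Examples

**Theorem 10 (The margin is sharp).** *Let $\sigma\in(0,1]$, let $R\succ0$, and let $\mathcal J$ be an invertible $m\times m$ matrix. Suppose that either*

- *the exact adjoint is used and $\hat{\mathcal J}+\hat{\mathcal J}^\top$ has a negative eigenvalue, or*
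- *the one-step adjoint is used and $|\hat{\mathcal J}^{-1}-I|>\sigma$.*

*Then there are a linear-quadratic problem and a model $\phi_\theta$, affine in $\theta\in\mathbb R$ with $\phi_0=V$, such that the following hold. The problem satisfies Assumption 2 and (8) with these $R$ and $\sigma$, and it is convex if $\sigma=1$. For the operator $T_\theta=u+\mathcal JR^{-1}\nabla_u\mathcal H$, there are $c_1,c_2>0$ with*
$$
\mathcal E_x(\theta)=c_1\theta^2,\qquad d_x(\theta)=-c_2\theta\qquad\text{for all }x,\theta .
$$
*Hence $F(\theta_j)\to\infty$ whenever $\theta_0\ne0$ and $\sum_j\alpha_j=\infty$.*

For $\mathcal J=\eta R$, this operator is (2). If $R$ has condition number at least four, contractivity requires $\eta\lambda_{\max}(R)<2$ and so forces $\eta\lambda_{\min}(R)<\frac12$. For such $R$ and the one-step adjoint, *every contractive step size diverges on some convex problem*. Every $\eta>1/(2\lambda_{\min}(R))$ satisfies the condition of Corollary 9.

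**Example 11 (The two adjoints differ).** Identify $\mathbb R^2$ with $\mathbb C$. Take
$$
f=(1+i)z+u,\qquad L=\tfrac12|u|^2,\qquad G=V=|z|^2,\qquad \phi_\theta=V-\theta\cdot z,
$$
and use (2) with $\eta<\frac12$. Then $Q=\frac12|u+2z|^2$, $\gamma=1-\eta$, $M=\eta I$ and $v=h^{\rm ex}=\theta$. All assumptions of [G26] hold, except that $h^{\rm ex}$ is bounded only on bounded sets of parameters. Theorem 7 applies to the exact adjoint with $\kappa=1$.

For the one-step adjoint, put $\lambda=1-2\eta-i$. Equation (14) below becomes $-\dot{\tilde p}=\lambda\tilde p+2(1-\eta)\theta$ with $h=\theta+\tilde p$. Therefore
$$
d_x(\theta)=\eta\Big(T+2(1-\eta)\frac{\exp(\lambda T)-1-\lambda T}{\lambda^2}\Big)\theta .
$$
Since $\exp(\lambda T)$ rotates and grows exponentially, the coefficient has negative real part for suitable $T$. The iteration then diverges from every $\theta_0\neq0$ if $\sum_j\alpha_j=\infty$. So the factor $\Sigma$ cannot be omitted from Theorem 7.

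**Example 12 (Locality is needed for optimality).** Let $n=m=T=1$, $f=u$, $L=u^2/2$, $G=0$, $x=0$ and $\eta=1$. Then JFB is exact gradient descent. Choose a smooth $g\ge0$ that vanishes on $[0,\frac12]$ and has $\int_0^1(1-g')^2dt>4$. Choose a smooth $\varphi$ supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$, and set
$$
u_\theta=-\partial_z\phi_\theta=\theta\,\big(1-g'(t)\,\varphi(z-t+g(t))\big).
$$
The trajectory is $t-g(t)$ for $\theta=1$ and $\theta t$ for $\theta\ge2$. Thus $F(1)>2=F(2)<F(3)$, and $F$ has a local minimizer in $(1,3)$. Its cost is positive, although this linear model is optimal at $\theta=0$.

## 6. Discussion

The fixed point of (2) does not depend on $\eta$. One can therefore find it with a small step and use a larger step in the single differentiated application, at no extra cost. The two steps have different requirements. The first must make the solver converge. The second multiplies the feedback gain in (4) by $\mathcal J\approx\eta R$, and the optimal loop must tolerate that change of gain.

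**Limitations.** Theorem 7 strengthens the theorem of [G26] under its own hypotheses, but it shares the rank restriction of Lemma 5. Theorem 8 removes that restriction at the price of a smooth reference solution and a nearby initialization, and the radius $r$ may be small. Sharpness is meant in the worst case, so a particular model may converge outside the margin. We do not settle the boundary case $|\hat{\mathcal J}^{-1}-I|=\sigma$. Time discretization, inexact fixed points and active control constraints are not treated.

## 7. Conclusion

Near a regular optimal feedback, the worst-case convergence of JFB is decided by a gain margin, and contractivity is neither necessary nor sufficient. An extension to the nonsmooth layers of Li et al. (2026) remains open.

## Appendix A. Proofs of the Convergence Results

We write $\mathbb E_j$ for expectation conditional on $\xi_0,\dots,\xi_{j-1}$. Integrals without limits are over $t\in[0,T]$.

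### A.1. Proof of Lemma 5

*Part 1.* Add the two inequalities in (10) and average over $t$. Jensen's inequality and $|M|^2\le1/\lambda_-$ give
$$
\mathbb E_{t,x}|v|^2-|\mathbb E_{t,x}v|^2\le\Big(1-\gamma\frac{\lambda_+}{\lambda_-}\Big)\mathbb E_{t,x}|v|^2 .
$$
All terms are finite because $h^{\rm ex}$ is bounded. Since $|v|^2=a\cdot MM^\top a\ge|a|^2/\lambda_+$, we obtain
$$
|\mathbb E_{t,x}v|^2\ge\frac{\gamma}{\lambda_-}\,\mathbb E_{t,x}|a|^2 .
$$
This is (7) with $\bar M^2=1/\lambda_-$ and $\kappa^2=1/\gamma$.

*Part 2.* At a stationary point $\theta$, inequality (7) gives $a=0$, and so $h^{\rm ex}=0$. Work in the space $L^2$ of the probability measure behind $\mathbb E_{t,x}$. Let $D$ be the derivative of $a$ at $\theta$, and put $\mathcal My=\mathbb E_{t,x}M^\top y$. Because $a$ vanishes at $\theta$, we have $\nabla^2F(\theta)=T\mathcal MD$.

Apply (7) at $\theta+s\vartheta$, divide by $s^2$ and let $s\to0$. This gives $\bar M^2\mathbb E_{t,x}|y|^2\le\kappa^2|\mathcal My|^2$ for every $y=D\vartheta$. Summing over an orthonormal basis of the range of $D$ yields
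$$
\bar M^2\operatorname{rank}D\le\kappa^2\|\mathcal M\|_{\rm HS}^2=\kappa^2\,\mathbb E_{t,x}\operatorname{tr}(MM^\top)\le\kappa^2m\bar M^2 .\qquad\blacksquare
$$

### A.2. Proof of Lemma 6

*Outline of proof.* Step 1 writes $h$ as a linear function of the control error. Step 2 proves a positivity estimate when the coefficients are those of the reference trajectory. Step 3 transfers it to the actual trajectory. Step 4 relates the control error to the parameter error.

Constants $C$ depend only on the data listed in the lemma, and not on $r$ once $r$ is small.

*Step 1.* Fix $\theta\in\mathcal B$ and $x\in X$. Let $z$ be the controlled trajectory, and define the control error
$$
e(t)=u_\theta(t,z(t))-\bar u(t,z(t)).
$$
As long as $|z-\bar z_x|\le r_0$, we have $|e|\le r$, and Grönwall's inequality gives $|z(t)-\bar z_x(t)|\le C\int_0^t|e|$. For small $r$, the trajectory therefore exists on $[0,T]$ and stays within $r_0$ of $\bar z_x$. Moreover $\mathcal E_x(\theta)=\int Q(t,z,\bar u+e)$. Taylor's formula and the uniform positivity of $R$ on $\mathcal N$ give
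$$
\sup_t|z-\bar z_x|\le C\|e\|,\qquad C^{-1}\|e\|^2\le\mathcal E_x(\theta)\le C\|e\|^2. \tag{13}
$$

Put $\tilde p=p-\nabla V(t,z(t))$. We have
$$
\tfrac{d}{dt}\nabla V=\partial_t\nabla V+\nabla^2V f,\qquad \nabla_zQ=\partial_t\nabla V+\nabla^2Vf+\nabla_zL+f_z^\top\nabla V .
$$
Hence (4) is equivalent to
$$
-\dot{\tilde p}=f_z^\top\tilde p+\nabla_zQ+\Lambda^\top h,\qquad h=\nabla_uQ+f_u^\top\tilde p,\qquad\tilde p(T)=0 .
$$
Both gradients of $Q$ vanish at $\bar u$. Thus $\nabla_uQ=\tilde Re$ and $\nabla_zQ=\tilde Ne$, where $\tilde R$ and $\tilde N$ are the averages of $Q_{uu}$ and $Q_{zu}$ over the segment from $\bar u$ to $\bar u+e$. We obtain the exact system
$$
-\dot{\tilde p}=f_z^\top\tilde p+\tilde Ne+\Lambda^\top h,\qquad h=\tilde Re+f_u^\top\tilde p,\qquad\tilde p(T)=0. \tag{14}
$$

*Step 2.* In this step $A,B,K,R$ are evaluated along $\bar z_x$. Set
$$
\mathcal J_0(t)=R^{-1/2}\hat{\mathcal J}(t,z(t))R^{1/2}.
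$$
Let $\Lambda_0=K$ for the exact adjoint and $\Lambda_0=\mathcal J_0K$ for the one-step adjoint. For an arbitrary input $e\in L^2$, consider
$$
-\dot{\tilde p}=A^\top\tilde p-K^\top Re+\Lambda_0^\top h,\qquad h=Re+B^\top\tilde p,\qquad\tilde p(T)=0. \tag{15}
$$
We claim that, for a constant $c_0>0$ depending only on the listed data,
$$
\int e\cdot\mathcal J_0^\top h\ge2c_0\|e\|^2. \tag{16}
$$

For the exact adjoint, (15) reduces to $-\dot{\tilde p}=(A+BK)^\top\tilde p$. So $\tilde p=0$ and $h=Re$. By (9a), the left side of (16) is at least $\nu\|e\|_R^2$.

For the one-step adjoint, put $y=R^{-1}\mathcal J_0^\top h$. Substituting $Re=h-B^\top\tilde p$ into (15) gives
$$
-\dot{\tilde p}=(A+BK)^\top\tilde p-K^\top(h-Ry). \tag{17}
$$
Let $\dot\zeta=(A+BK)\zeta+By$ with $\zeta(0)=0$, and let $w=y+K\zeta$. Since $\tilde p\cdot\zeta$ vanishes at both endpoints,
$$
0=\int\frac d{dt}(\tilde p\cdot\zeta)=\int(h-Ry)\cdot K\zeta+\int B^\top\tilde p\cdot y .
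$$
Using this identity and then $h-Ry=(\mathcal J_0^{-1}-I)^\top Ry$, we find
$$
\begin{aligned}
\int e\cdot\mathcal J_0^\top h&=\int(h-B^\top\tilde p)\cdot y\\
&=\|y\|_R^2+\int(h-Ry)\cdot w\\
&=\|y\|_R^2+\int Ry\cdot(\mathcal J_0^{-1}-I)w .
\end{aligned}
$$
Now $\dot\zeta=A\zeta+Bw$, so (8) gives $\sigma\|w\|_R\le\|y\|_R$. By (9b), the last integral is at most $(1-\nu)\|y\|_R^2$ in absolute value. Therefore
$$
\int e\cdot\mathcal J_0^\top h\ge\nu\|y\|_R^2 .
$$
Finally, $|\hat{\mathcal J}^{-1}|\le2$ gives $\|h\|\le C\|y\|$. Equation (17) then gives $\|\tilde p\|\le C\|y\|$, and so $\|e\|\le C\|y\|$. This proves (16).

*Step 3.* Let $\Pi$ be the transition matrix of $f_z+f_u\Lambda$. Eliminating $\tilde p$ from (14) gives
$$
h(t)=\tilde R(t)e(t)+\int_t^Tf_u(t)^\top\Pi(s,t)^\top\big(\tilde N+\Lambda^\top\tilde R\big)(s)\,e(s)\,ds .
$$
The kernel is bounded for either adjoint, so
$$
\|h\|+\|h^{\rm ex}\|\le C\|e\|. \tag{18}
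$$
By Grönwall's inequality, the kernel is a Lipschitz function of the coefficients on bounded sets, in the supremum norm.

By (3), (13), Assumption 3 and uniform continuity on compact sets, the difference
$$
(f_z,f_u,\tilde R,\tilde N,\Lambda,\mathcal J)-(A,B,R,-K^\top R,\Lambda_0,\mathcal J_0)
$$
tends to zero in the supremum norm as $r\to0$. The convergence is uniform in $x$, $\theta$ and the model, because $|\hat{\mathcal J}|\le1/\nu$. For small $r$, the operator $e\mapsto\mathcal J^\top h$ defined by (14) is therefore within $c_0$, in $L^2$ operator norm, of the operator $e\mapsto\mathcal J_0^\top h$ defined by (15). Along the actual trajectory, (16) gives
$$
\int e\cdot\mathcal J^\top h\ge c_0\|e\|^2. \tag{19}
$$

*Step 4.* Let $z'$ and $e'$ be the trajectory and control error for $\theta'$ and the same $x$. Put
$$
\pi(t)=(u_{\theta'}-\bar u)(t,z(t)),\qquad \ell(t)=\partial_\theta u_\theta(t,z(t))\,(\theta-\theta').
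$$
Both $z(t)$ and $z'(t)$ lie in the ball of radius $r_0$ about $\bar z_x(t)$. On that ball $u_{\theta'}-\bar u$ is $r$-Lipschitz, so $|\pi|\le|e'|+r|z-z'|$. The remainder bound in Assumption 3 reads
$$
|\ell-(e-\pi)|\le r|e-\pi|+\chi|\theta-\theta'|^2 .
$$
Together with (13), these bounds give
$$
\|\ell-e\|\le C\big(r\|e\|+\|e'\|+\chi|\theta-\theta'|^2\big).
$$
By (3), (18) and (19),
$$
(\theta-\theta')\cdot d_x(\theta)=\int\ell\cdot\mathcal J^\top h\ge c_0\|e\|^2-C\|e\|\big(r\|e\|+\|e'\|+\chi|\theta-\theta'|^2\big).
$$
Choose $r$ with $Cr\le c_0/2$. Young's inequality and (13) give (11). By (5), (6) and (18), we also have $|d_x|+|\nabla J_x|\le C\Gamma\|e\|$. With (13), this gives (12). $\blacksquare$

### A.3. Proof of Theorem 7

We first show that, along each trajectory,
$$
\|h-a\|\le\gamma\Sigma\|a\|. \tag{20}
$$
Put $g=h^{\rm ex}-a=-(\partial_uT_\theta)^\top a$. Then $\|g\|\le\gamma\|a\|$, which settles the exact case.

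In the one-step case, let $q$ be the one-step adjoint minus the exact adjoint. By (3), $(\partial_zu_\theta)^\top h^{\rm ex}=(\partial_zT_\theta)^\top a$. Subtracting the two versions of (4) gives
$$
h-a=g+f_u^\top q,\qquad-\dot q=(f_z+f_u\partial_zT_\theta)^\top q+(\partial_zT_\theta)^\top g,\qquad q(T)=0 .
$$
For $y$ and $\zeta$ as in the definition of $\Sigma$, integrating the derivative of $q\cdot\zeta$ gives
$$
\int(h-a)\cdot y=\int g\cdot(y+\partial_zT_\theta\,\zeta)\le\Sigma\|g\|\|y\| .
$$
This proves (20).

By (7), (20) and the Cauchy–Schwarz inequality,
$$
\mathbb E_x|\nabla J_x|^2\le\kappa^2|\nabla F|^2,\qquad\mathbb E_x|d_x-\nabla J_x|^2\le\beta^2|\nabla F|^2 .
$$
Write $Y_j=|\nabla F(\theta_j)|^2$. It follows that
$$
\nabla F(\theta_j)\cdot\mathbb E_jd_{\xi_j}\ge(1-\beta)Y_j,\qquad\mathbb E_j|d_{\xi_j}|^2\le(1+\kappa)^2Y_j .
$$
Since $\nabla F$ is Lipschitz and the $\alpha_j$ are bounded, there is a constant $C$ with
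$$
\mathbb E_jF(\theta_{j+1})\le F(\theta_j)-\alpha_j\Big(1-\beta-\tfrac12\alpha_jL_J(1+\kappa)^2\Big)Y_j,
$$
$$
\mathbb E_j|Y_{j+1}-Y_j|\le C\alpha_jY_j .
$$
By induction, all $\mathbb EY_j$ and $\mathbb EF(\theta_j)$ are finite. Summing the first inequality over $j\ge j_0$ gives the stated bound.

The second inequality now shows that $\sum_j|Y_{j+1}-Y_j|$ is integrable. Hence $Y_j$ converges almost surely and in $L^1$. Its limit is zero because $\sum_j\alpha_j\mathbb EY_j<\infty$ and $\sum_j\alpha_j=\infty$. $\blacksquare$

### A.4. Proof of Theorem 8

Let $\theta_j,\theta'\in\mathcal B$. Average (11) and (12) over the minibatch, and use Jensen's inequality and $\alpha_jb\Gamma^2\le c$. This gives
$$
|\theta_{j+1}-\theta'|^2\le|\theta_j-\theta'|^2-c\alpha_j\mathcal E_{\xi_j}(\theta_j)+2b\alpha_j\big(\mathcal E_{\xi_j}(\theta')+\chi^2|\theta_j-\theta'|^4\big). \tag{21}
$$
By (13), every $\mathcal E_x$ is nonnegative on $\mathcal B$.

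*Part 1.* Take $\theta'=\theta^\circ$. By induction on $k\le N$,
$$
|\theta_k-\theta^\circ|^2+c\sum_{j<k}\alpha_j\mathcal E_{\xi_j}(\theta_j)\le\Delta^2+2b\varepsilon S_k\le\frac{\delta^2}{16}+\frac{\delta^2}2,
$$
so each $\theta_k$ lies in $\mathcal B$. Taking expectations gives the second inequality of part 1. The first follows from $|\nabla F|^2\le b\Gamma^2\mathcal E$, which is a consequence of (12).

*Part 2.* Part 1 now holds for every $N$, so $\sum_j\alpha_j\mathcal E(\theta_j)<\infty$ almost surely. Hence $\liminf_j\mathcal E(\theta_j)=0$. By compactness, a subsequence converges to some $\theta'\in Z$.

The function $x\mapsto\mathcal E_x(\theta')$ is continuous and nonnegative with mean zero, so it vanishes on $X$. Inequality (21) holds for every sample sequence in $X$ and every $\theta'\in\mathcal B$. Since $\chi=0$, it shows that $|\theta_j-\theta'|$ is nonincreasing. The whole sequence therefore converges to $\theta'$.

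*Part 3.* Let $\tau$ be the first index with $|\theta_\tau-\theta^\circ|>\delta/2$, and let $D_j=\operatorname{dist}(\theta_j,Z)$. For $j<\tau$, choose $\theta'\in Z$ nearest to $\theta_j$. Since $D_j\le\delta/2$,
$$
b\chi^2D_j^4\le\tfrac14c\mu D_j^2\le\tfrac14c\,\mathcal E(\theta_j). \tag{22}
$$
Then (21) gives
$$
\mathbb E_jD_{j+1}^2\le D_j^2-\tfrac12c\alpha_j\mathcal E(\theta_j)\le\big(1-\tfrac12c\mu\alpha_j\big)D_j^2 .
$$
Put $s_j=(\mathbb E[D_j^2\mathbf 1_{j<\tau}])^{1/2}$. We obtain $s_{j+1}\le(1-c\mu\alpha_j/4)s_j$, and therefore
$$
s_N^2\le\Delta^2\exp(-c\mu S_N/2),\qquad\sum_j\alpha_js_j\le\frac{4\Delta}{c\mu}. \tag{23}
$$

For $j<\tau$, inequalities (11), (12) and (22) give
$$
\tfrac34c\,\mathcal E(\theta_j)\le D_j\,|\mathbb E_xd_x(\theta_j)|\le D_j\big(b\Gamma^2\mathcal E(\theta_j)\big)^{1/2}.
$$
Consequently,
$$
\mathcal E(\theta_j)\le\frac{16\,b\Gamma^2}{9c^2}D_j^2,\qquad\mathbb E_j|d_{\xi_j}(\theta_j)|\le\frac{4b\Gamma^2}{3c}D_j. \tag{24}
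$$
By (23) and (24), the path length $W=\sum_{j<\tau}|\theta_{j+1}-\theta_j|$ satisfies
$$
\mathbb EW\le\frac{16\,b\Gamma^2\Delta}{3c^2\mu}.
$$
If $\tau<\infty$, then $W>\delta/4$. Markov's inequality gives the stated probability for $\Omega_0=\{\tau=\infty\}$. The bound on $\mathcal E(\theta_N)$ follows from (23) and (24).

On $\Omega_0$, after removing a null set, $W$ is finite and $\theta_j$ converges. Its limit lies in $Z$ almost surely, by (23) and Fatou's lemma. $\blacksquare$

### A.5. Proof of Corollary 9

Apply the implicit function theorem, uniformly on the compact set $\mathcal N$. For $q$ near $\nabla V(t,z)$, the equation $\nabla_u\mathcal H(t,z,q,u)=0$ has a unique solution $U(t,z,q)$ near $\bar u(t,z)$, and $U$ is $C^1$ with bounded derivatives. Then
$$
u_\theta=U(t,z,\nabla\phi_\theta),\qquad\partial_zu_\theta=U_z+U_q\nabla^2\phi_\theta,\qquad\mathcal J=-\eta\nabla_u^2\mathcal H .
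$$
As $r'\to0$, these converge uniformly to $\bar u$, $K$ and $\eta R$.

The matrix $\eta R$ is positive definite, and the eigenvalue condition is equivalent to $|(\eta R)^{-1}-I|<\sigma$. So Assumption 4 holds with one fixed $\nu$ for all small $r'$. This fixes $r$. The first line of Assumption 3 then holds for small $r'$, with the stated $\Gamma$.

For the remainder bound, fix $(t,z)$ and write $q=\nabla\phi_\theta$, $q'=\nabla\phi_{\theta'}$, $u=u_\theta$ and $u'=u_{\theta'}$. Let $R_1=-\nabla_u^2\mathcal H(t,z,q,u)$, and let $R_2$ be the average of $-\nabla_u^2\mathcal H(t,z,q',\cdot)$ over the segment from $u$ to $u'$. Subtracting the two optimality conditions gives
$$
R_2(u'-u)=-f_u(t,z,u)^\top(q'-q).
$$
Since $U_q=-R_1^{-1}f_u(t,z,u)^\top$ at $q$, this means
$$
U_q\,(q'-q)=R_1^{-1}R_2(u'-u).
$$
For small $r'$ we have $|R_1^{-1}R_2-I|\le r$. Finally, $\partial_\theta u_\theta=U_q\,\partial_\theta\nabla\phi_\theta$ and
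$$
|q'-q-\partial_\theta\nabla\phi_\theta\,(\theta'-\theta)|\le\tfrac12\operatorname{Lip}_\theta(\partial_\theta\nabla\phi_\theta)\,|\theta'-\theta|^2 .
$$
The remainder bound follows from the triangle inequality. $\blacksquare$

## Appendix B. Proof of Theorem 10

The change of variables $u\mapsto R^{1/2}u$ replaces $R$ by $I$ and $\mathcal J$ by $\hat{\mathcal J}$. It leaves the cost and $d_x$ unchanged. We may therefore assume $R=I$.

*Step 1: the control problem.* Let $O$ be a symmetric orthogonal matrix, to be chosen later. Put $A=O/\sigma$ and $P=I+A$. With $n=m$ and any compactly supported $\rho$, take
$$
f=Az+u,\qquad L=\tfrac12|u|^2+\tfrac12(1-\sigma^{-2})|z|^2,\qquad G=V=\tfrac12z\cdot Pz .
$$
Since $A^2=\sigma^{-2}I$, we have $Q=\frac12|u+Pz|^2$. Hence $V$ is the value function, Assumption 2 holds, $K=-P$ and $A+K=-I$. If $\sigma=1$, then $P\succeq0$ and the problem is convex.

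To check (8), note that $w=\dot\zeta-A\zeta$ and $w-K\zeta=\dot\zeta+\zeta$. Because $\sigma\le1$,
$$
\begin{aligned}
\|w\|^2&=\|\dot\zeta\|^2+\sigma^{-2}\|\zeta\|^2-\zeta(T)\cdot A\zeta(T)\\
&\le\sigma^{-2}\big(\|\dot\zeta\|^2+\|\zeta\|^2+|\zeta(T)|^2\big)=\sigma^{-2}\|w-K\zeta\|^2 .
\end{aligned}
$$

For a smooth $\psi:[0,T]\to\mathbb R^m$, let $\phi_\theta=V-\theta\,\psi(t)\cdot z$. Then
$$
e=\theta\psi,\qquad M=\mathcal J\psi,\qquad\mathcal E_x(\theta)=\tfrac12\|\psi\|^2\theta^2,
$$
and the systems (14) and (15) coincide.

*Step 2: the exact adjoint.* Take $O=I$, $T=1$ and a constant $\psi$ with $\psi\cdot\mathcal J\psi<0$. As in Step 2 of Section A.2, $h=\theta\psi$. Thus $d_x=(\psi\cdot\mathcal J\psi)\,\theta$, as required.

*Step 3: the one-step adjoint.* Choose a unit vector $y_0$ such that $k=(\mathcal J^{-\top}-I)y_0$ has $|k|>\sigma$. Choose $O$, a reflection or the identity, with $Ok=|k|y_0$. Define
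$$
\psi(t)=y_0+k-\big(1-\exp(t-T)\big)Pk .
$$
Consider the functions
$$
h=\theta(y_0+k),\qquad y=\mathcal J^\top h=\theta y_0,\qquad\tilde p=\theta\big(1-\exp(t-T)\big)Pk .
$$
They satisfy $h=e+\tilde p$ and $\tilde p(T)=0$. They also satisfy (17), which here reads $-\dot{\tilde p}=-\tilde p+\theta Pk$. They therefore form the unique solution of (15).

Since $y_0\cdot Pk=y_0\cdot k+|k|/\sigma$, we obtain
$$
d_x(\theta)=\theta\int\psi\cdot y_0=\theta\left[T\Big(1-\frac{|k|}\sigma\Big)+\big(1-\exp(-T)\big)\Big(y_0\cdot k+\frac{|k|}\sigma\Big)\right].
$$
The second term in the bracket is at most $2|k|/\sigma$. The bracket is thus negative for $T>2|k|/(|k|-\sigma)$.

In both cases $\psi\ne0$ and $d_x(\theta)=-c_2\theta$ with $c_2>0$. Hence $\theta_N=\theta_0\prod_{j<N}(1+c_2\alpha_j)$, which diverges when $\theta_0\ne0$ and $\sum_j\alpha_j=\infty$. $\blacksquare$
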